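# Asymptotic Uniform Convergence Bounds from Four Gaussian Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanford, Cousins and Upfal state asymptotic uniform convergence bounds, in terms of the empirical maximum discrepancy, for finite families of functions with finite variance. We give a short elementary proof of their variance bound and both of their tail bounds, with smaller constants. After the classical central limit theorem, the tail bounds reduce to a union bound over four one-dimensional Gaussian tails, whatever the size of the family. No concentration theorem for suprema is used. Their theorem also asserts that the suprema are asymptotically Gaussian. That clause is false in general, so we replace it with the correct limit and determine exactly when it holds.

## 1 Introduction

A service that streams audio may choose its codec by trying several candidates on sample recordings and keeping the one with the best average score. The winner's score is optimistic, because the same data were used to select it and to evaluate it. *Uniform convergence bounds* account for this by controlling the estimation errors of all candidates at once. They are most useful when they can be computed from the sample and adapt to the variances and correlations of the scores.

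The main theorem of Sanford et al. [2018, Theorem 3.1] is a bound of this kind. It says that, asymptotically and with high probability, the largest estimation error is at most $\sqrt2$ times the *empirical maximum discrepancy* (EMD), plus a term proportional to the largest standard deviation. Their argument combines an Efron-Stein variance bound for suprema, a martingale central limit theorem, an asymptotic symmetrization inequality and Massart's lemma.

We replace these tools with one observation. If independent noise is added to a vector, its maximum falls by no more than the fall in the coordinate that was largest. That coordinate was chosen independently of the noise, so a one-dimensional tail bound controls the loss. Now let $G$ and $G'$ be independent copies of a centered Gaussian vector. We show that $G$ can be turned into $\sqrt2\,G'$ by adding noise four times, each time independently of the current vector. Four scalar tail bounds therefore compare $\max_h G_h$ with $\sqrt2\max_h G'_h$, which is the comparison the theorem requires.

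The original statement cannot be proved word for word, for two reasons. Its assertion of asymptotic normality already fails for two functions of a fair coin. Its tail bounds also need a strict inequality in the trivial case where every variance is zero. We prove everything else it asserts, under the original hypotheses.

This paper makes three contributions:

1. We prove the one- and two-tailed EMD bounds from four scalar Gaussian tails, lowering the constant $2+2\sqrt2$ to $2\sqrt2$ and $4$, respectively.
2. We obtain the variance bound from the same lemma.
3. We show that the normality assertion holds only when the functions in the family differ by constants.

## 2 Background

This section fixes notation, records the claims to be proved, and describes the closest earlier arguments.

### 2.1 The Supremum Deviation and the Empirical Maximum Discrepancy

Let $\mathcal D$ be a distribution on $\mathcal X$, and let $\mathcal H$ be a finite nonempty family of real functions on $\mathcal X$ with finite variances. Let $x,x_1,x_2,\dots$ be independent draws from $\mathcal D$, and write

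$$
\mu_h \doteq \mathbb E[h(x)],\qquad \Sigma_{hh'}\doteq \operatorname{Cov}(h(x),h'(x)),\qquad v^2\doteq\max_{h\in\mathcal H}\Sigma_{hh}.
$$

The matrix $\Sigma$ may be singular. The sample size $m$ is always even. Limits in $m$ are taken with $\mathcal H$, $\mathcal D$ and $\delta\in(0,1)$ fixed, and $\rightsquigarrow$ denotes convergence in distribution.

**Definition 2.1** (Supremum Deviations and EMD). The one- and two-tailed *supremum deviations* are

$$
\mathrm{SD}_m\doteq\max_{h\in\mathcal H}\Big(\mu_h-\frac1m\sum_{j=1}^m h(x_j)\Big),\qquad
\mathrm{SD}^{\pm}_m\doteq\max_{h\in\mathcal H}\Big|\mu_h-\frac1m\sum_{j=1}^m h(x_j)\Big|.
$$

The *EMD*, due to Bartlett et al. [2002], is

$$
\tilde{\mathfrak D}_m\doteq\max_{h\in\mathcal H}\frac1m\sum_{j=1}^m(-1)^j h(x_j).
$$

Sanford et al. [2018] allow either of two variance parameters,

$$
\sigma^2\doteq\mathbb E\Big[\max_{h\in\mathcal H}\frac1m\sum_{j=1}^m(h(x_j)-\mu_h)^2\Big]+v^2
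\qquad\text{or}\qquad
\sigma^2\doteq2\max_{h\in\mathcal H}\hat{\mathbb V}[h],
\tag{1}
$$

where $\hat{\mathbb V}$ is the sample variance. Their theorem makes three claims, each asymptotic in $m$.

- **(S1)** $\mathrm{SD}_m$ and $\tilde{\mathfrak D}_m$ are Gaussian, with variance at most $2\sigma^2/m$.
- **(S2)** The event $\mathrm{SD}_m\ge\sqrt2\,\tilde{\mathfrak D}_m+(2+2\sqrt2)\,\sigma\sqrt{\frac{\log(2/\delta)}{2m}}$ has probability at most $\delta$.
- **(S3)** The event $\mathrm{SD}^\pm_m\ge\sqrt2\,\tilde{\mathfrak D}_m+(2+2\sqrt2)\,\sigma\sqrt{\frac{\log(3/\delta)}{2m}}$ has probability at most $\delta$.

Related finite-sample bounds are known under stronger assumptions. Arlot et al. [2010] treat Gaussian data and bounded symmetric data by resampling. Cousins and Riondato [2020] give variance-sensitive bounds for bounded families.

### 2.2 On Gaussian Concentration

The shortest route we know from existing results to (S2) and (S3) has two stages. The first is to pass to a Gaussian limit, in which the signed and unsigned sums become independent. This is standard in the theory of multiplier processes [van der Vaart and Wellner, 1996, Section 2.9], and we do the same.

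The second stage is to invoke the Gaussian concentration theorem [Borell, 1975, Tsirelson et al., 1976], which then carries all the difficulty. Recent short treatments prove it through a covariance representation [Houdré, 2024, Bandeira et al., 2026]. The argument closest to ours is that of Maurey and Pisier [Pisier, 1986]; see Kabluchko [2026, Lemma 2.6] for a recent account. We state its conclusion for comparison only.

**Theorem 2.1** (Maurey-Pisier Inequality). *Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$, let $f:\mathbb R^d\to\mathbb R$ be Lipschitz, and let $\Psi:\mathbb R\to\mathbb R$ be convex. Then*

$$
\mathbb E\big[\Psi(f(g)-f(g'))\big]\le\mathbb E\Big[\Psi\Big(\frac\pi2\langle\nabla f(g),g'\rangle\Big)\Big].
$$

To prove this, one differentiates $f$ along the quarter circle $g\cos\theta+g'\sin\theta$, after dealing with the points where $f$ is not smooth. One then integrates, applies Jensen's inequality, and uses the independence of position and velocity. Tail bounds follow by estimating an exponential moment and optimizing its parameter.

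The idea of moving between independent copies, in directions independent of the current position, belongs to Maurey and Pisier. What we add is that, for a maximum, the circle can be replaced by a polygon that spirals outward, and that the factor $\sqrt2$ leaves room for a polygon with only four sides. Each side is handled by the definition of a maximum, and the sides are combined by a union bound. The tail bounds then need no smoothing, gradient, integral along a path, Jensen step or exponential moment.

## 3 A Scale-Sensitive Bound under Finite Variance

Let $G,G'$ be independent $\mathcal N(0,\Sigma)$ vectors indexed by $\mathcal H$, and put

$$
M\doteq\max_{h\in\mathcal H}G_h,\qquad M'\doteq\max_{h\in\mathcal H}G'_h.
$$

**Theorem 3.1** (Asymptotic EMD Bounds). *Suppose $\mathcal H$ is finite and $0<v<\infty$. Let $\sigma$ be either parameter in (1), and let $\delta\in(0,1)$.*

1. *We have $\sqrt m\,(\mathrm{SD}_m,\tilde{\mathfrak D}_m)\rightsquigarrow(M,M')$ and, almost surely, $\sigma^2\to2v^2$. Moreover,*
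$$
\lim_m m\,\mathbb V[\mathrm{SD}_m]=\lim_m m\,\mathbb V[\tilde{\mathfrak D}_m]=\mathbb V[M]\le\frac{\pi^2}{8}v^2.
$$

2. *The one-tailed deviation satisfies*
$$
\limsup_m\ \mathbb P\left(\mathrm{SD}_m\ge\sqrt2\,\tilde{\mathfrak D}_m+2\sqrt2\,\sigma\sqrt{\frac{\log(2/\delta)}{2m}}\right)\le\delta.
$$

3. *The two-tailed deviation satisfies*
$$
\limsup_m\ \mathbb P\left(\mathrm{SD}^\pm_m\ge\sqrt2\,\tilde{\mathfrak D}_m+2\sqrt2\,\sigma\sqrt{\frac{\log(4/\delta)}{2m}}\right)\le\delta.
$$

The complete proof is in Appendix A. Since $\pi^2/8<2$, part 1 shows that both variances are eventually below $\sigma^2/m$, which is half the bound in (S1). Part 2 implies (S2). Part 3 implies (S3), because $4/\delta\le(3/\delta)^2$ gives

$$
2\sqrt2\sqrt{\log(4/\delta)}\le4\sqrt{\log(3/\delta)}\le(2+2\sqrt2)\sqrt{\log(3/\delta)}.
$$

If $v=0$, then both deviations, the EMD and $\sigma$ vanish almost surely. The events in (S2) and (S3) then read $0\ge0$ and have probability one. With $>$ in place of $\ge$ they have probability zero, so the resulting closed confidence intervals remain valid.

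It remains to consider the word "Gaussian" in (S1). By part 1, it amounts to saying that $M$ is Gaussian. For a counterexample, let $x$ be uniform on $\{0,1\}$ and take $\mathcal H=\{x\mapsto x,\ x\mapsto1-x\}$. The two coordinates of $G$ are negatives of each other, so $M$ is the absolute value of an $\mathcal N(0,1/4)$ variable. The next result shows that this failure is the general case.

**Theorem 3.2** (Characterization of Asymptotic Normality). *The limit $M$ is Gaussian if and only if $h(x)-h'(x)$ is almost surely constant for all $h,h'\in\mathcal H$.*

*Proof.* The condition says that all coordinates of $G$ agree almost surely, in which case $M$ is Gaussian.

Conversely, suppose $M\sim\mathcal N(\nu,\tau^2)$. Any convex combination of the coordinates of $G$ has some law $\mathcal N(0,w^2)$ and is at most $M$. Comparing quantiles gives $wy\le\nu+\tau y$ for every real $y$, so $w=\tau$. Thus $G_h$, $G_{h'}$ and their average all have variance $\tau^2$. By the parallelogram identity,

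$$
\mathbb V[h(x)-h'(x)]=\mathbb V[G_h-G_{h'}]=2\tau^2+2\tau^2-4\tau^2=0.\qquad\square
$$

Sanford et al. [2018] derive (S2) and (S3) from normality, so their argument has a gap. Theorem 3.1 shows that their confidence intervals are nevertheless asymptotically valid.

## 4 Discussion and Open Questions

A direct union bound over $\mathcal H$ pays for $|\mathcal H|$ events. Ours pays for four, because each coordinate it examines is selected independently of the noise examined there. All dependence on the size and correlation structure of the family is left in the EMD.

Our aim has been simplicity, and the constants are not optimal. The sharp Gaussian concentration theorem gives smaller ones and allows coefficient $1$ on the EMD. Our polygons approach that coefficient as the number of sides grows, but no finite one attains it.

Like the original result, Theorem 3.1 does not say how large the sample must be. The vertices of our polygon correspond to reweightings of the odd and even halves of the sample, and the telescoping inequality holds for these at every even $m$. Only independence and the scalar Gaussian tails require the limit. It would be interesting to know whether, under higher moment assumptions, they can be quantified well enough to give useful finite-sample bounds for large families.

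## References

S. Arlot, G. Blanchard and E. Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *The Annals of Statistics*, 38(1):51–82, 2010.

A. S. Bandeira, A. Singer and T. Strohmer. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

P. L. Bartlett, S. Boucheron and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48:85–113, 2002.

P. Billingsley. *Convergence of Probability Measures*. Wiley, second edition, 1999.

C. Borell. The Brunn-Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

C. Cousins and M. Riondato. Sharp uniform convergence bounds through empirical centralization. In *Advances in Neural Information Processing Systems*, 2020.

C. Houdré. A covariance representation and an elementary proof of the Gaussian concentration inequality. arXiv:2410.06937, 2024.

Z. Kabluchko. Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126, 2026.

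G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241. Springer, 1986.

C. Sanford, C. Cousins and E. Upfal. Uniform convergence bounds for codec selection. arXiv:1812.07568, 2018.

B. S. Tsirelson, I. A. Ibragimov and V. N. Sudakov. Norms of Gaussian sample functions. In *Proceedings of the Third Japan-USSR Symposium on Probability Theory*, Lecture Notes in Mathematics 550, pages 20–41. Springer, 1976.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Proofs

### A.1 Comparing Two Gaussian Maxima

We describe the polygon in the complex plane, writing $\mathrm i$ for the imaginary unit and $y_+\doteq\max(y,0)$.

**Lemma A.1** (Polygon Inequality). *Let $v>0$, and suppose $t_1,\dots,t_n,\rho>0$ satisfy $\prod_{k=1}^n(1+\mathrm it_k)=\mathrm i\rho$. Then there are constants $\ell_k>0$ and random variables $Z_k$ such that*

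$$
M-\rho M'\le\sum_{k=1}^n\ell_kZ_k,\qquad\sum_{k=1}^n\ell_k\le\sqrt{n(\rho^2-1)},
\tag{2}
$$

*and, for every $k$ and every $u>0$,*

$$
\mathbb P(Z_k\ge vu)\le\tfrac12e^{-u^2/2},\qquad\mathbb E\big[(Z_k)_+^2\big]\le\tfrac12v^2.
\tag{3}
$$

*Proof.* For $z=\alpha+\mathrm i\beta$, put $G(z)\doteq\alpha G+\beta G'$. These vectors are jointly Gaussian, and the cross-covariance of $G(z)$ and $G(w)$ is $\operatorname{Re}(z\bar w)\,\Sigma$. Hence $G(z)$ and $G(w)$ are independent whenever $z$ and $w$ are perpendicular.

Set $z_0\doteq1$, $z_k\doteq(1+\mathrm it_k)z_{k-1}$ and $\ell_k\doteq|z_k-z_{k-1}|$. The step $z_k-z_{k-1}$ is perpendicular to $z_{k-1}$, so $\ell_k^2=|z_k|^2-|z_{k-1}|^2$. Therefore $\sum_k\ell_k^2=\rho^2-1$, and Cauchy-Schwarz gives the second inequality in (2).

Let $J_k$ be the index of the largest coordinate of $G(z_{k-1})$, with ties broken by a fixed order. Put $Z_k\doteq G_{J_k}\big((z_{k-1}-z_k)/\ell_k\big)$. Then

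$$
\max_hG_h(z_{k-1})-\max_hG_h(z_k)\le G_{J_k}(z_{k-1})-G_{J_k}(z_k)=\ell_kZ_k.
$$

Since $G(z_0)=G$ and $G(z_n)=\rho G'$, summing over $k$ gives the first inequality in (2).

The vector $G\big((z_{k-1}-z_k)/\ell_k\big)$ has law $\mathcal N(0,\Sigma)$ and, by perpendicularity, is independent of $J_k$. So, given $J_k=h$, the variable $Z_k$ is a centered Gaussian with variance $\Sigma_{hh}\le v^2$. Thus (3) follows from two facts about a standard Gaussian $N$: $\mathbb E[N_+^2]=\frac12$, and $\mathbb P(N\ge u)\le\frac12e^{-u^2/2}$. The latter holds because the density satisfies $\varphi(u+y)\le e^{-u^2/2}\varphi(y)$ for $y\ge0$. $\square$

The $Z_k$ need not be independent of one another.

### A.2 Asymptotic EMD Bounds

*Proof of Theorem 3.1.* We pass to the Gaussian limit and then apply Lemma A.1 twice, once for the tails and once for the variance.

**The limit.** Put $\xi_j\doteq(h(x_j)-\mu_h)_{h\in\mathcal H}$ and

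$$
A_m\doteq-\frac1{\sqrt m}\sum_{j=1}^m\xi_j,\qquad B_m\doteq\frac1{\sqrt m}\sum_{j=1}^m(-1)^j\xi_j.
$$

The largest coordinate of $A_m$ is $\sqrt m\,\mathrm{SD}_m$. Since $m$ is even, the largest coordinate of $B_m$ is $\sqrt m\,\tilde{\mathfrak D}_m$.

The pair $(A_m,B_m)$ is the normalized sum of $m/2$ independent copies of $(-\xi_1-\xi_2,\ \xi_2-\xi_1)/\sqrt2$. The two components of this vector are centered and uncorrelated, and each has covariance $\Sigma$. The multivariate central limit theorem gives

$$
(A_m,B_m)\rightsquigarrow(G,G'),
$$

and continuity of the maximum gives $\sqrt m\,(\mathrm{SD}_m,\tilde{\mathfrak D}_m)\rightsquigarrow(M,M')$.

By the law of large numbers, $\hat{\mathbb V}[h]\to\Sigma_{hh}$ almost surely and $\frac1m\sum_j(h(x_j)-\mu_h)^2\to\Sigma_{hh}$ in $L^1$. As $\mathcal H$ is finite, $\sigma^2\to2v^2$ for both choices in (1).

**The tails.** Let $c\doteq2^{-1/4}$, so that $5/6<c<1$. The polynomial $t^2-ct+(1-c)$ has discriminant $c^2+4c-4>1/36$. Its roots $a,b$ are therefore real, and they are positive because their sum and product are. Since $a+b=1-ab=c$,

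$$
(1+\mathrm ia)^2(1+\mathrm ib)^2=(c+\mathrm ic)^2=\mathrm i\sqrt2.
$$

Lemma A.1 thus applies with $n=4$ and $\rho=\sqrt2$, and gives $\sum_k\ell_k\le2$. If $M-\sqrt2M'\ge2vu$ with $u>0$, then some $Z_k$ is at least $vu$. By the union bound,

$$
\mathbb P\big(M-\sqrt2M'\ge2vu\big)\le4\cdot\tfrac12e^{-u^2/2}.
\tag{4}
$$

Take $u\doteq\sqrt{2\log(2/\delta)}$, so that the right side of (4) equals $\delta$. By Slutsky's lemma,

$$
\sqrt m\left(\mathrm{SD}_m-\sqrt2\,\tilde{\mathfrak D}_m-2\sqrt2\,\sigma\sqrt{\frac{\log(2/\delta)}{2m}}\right)\rightsquigarrow M-\sqrt2M'-2vu.
$$

Part 2 follows from (4) and the portmanteau theorem for the closed set $[0,\infty)$.

We also have $(-A_m,B_m)\rightsquigarrow(G,G')$, so the same bound holds for deviations of the opposite sign, with the same EMD. Applying both bounds at level $\delta/2$ gives part 3.

**The variance.** For $n\ge2$, apply Lemma A.1 with every $t_k$ equal to $\tan\frac{\pi}{2n}$. The product is $\mathrm i\rho_n$, where $\rho_n>0$ and

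$$
\rho_n^2=\Big(1+\tan^2\frac\pi{2n}\Big)^n=1+\frac{\pi^2}{4n}+O(n^{-2}).
$$

By (2), (3) and the triangle inequality in $L^2$, we have $\mathbb E[(M-\rho_nM')_+^2]\le\frac12v^2\,n(\rho_n^2-1)$. Since $M$ and $M'$ are independent copies, Fatou's lemma as $n\to\infty$ gives

$$
\mathbb V[M]=\mathbb E\big[(M-M')_+^2\big]\le\frac{\pi^2}8v^2.
$$

It remains to check that the finite-sample variances converge. We use two standard facts about variables $Y_m\rightsquigarrow Y$ [Billingsley, 1999, Theorems 3.5 and 3.6]. Uniform integrability implies $\mathbb E[Y_m]\to\mathbb E[Y]$, and the converse holds when $Y_m$ and $Y$ are nonnegative and integrable.

Here $\|A_m\|_2^2\rightsquigarrow\|G\|_2^2$, and all these variables have mean $\operatorname{tr}\Sigma$. So the sequence $\|A_m\|_2^2$ is uniformly integrable. It dominates $m\,\mathrm{SD}_m^2$, and hence the first two moments of $\sqrt m\,\mathrm{SD}_m$ converge to those of $M$. The same argument with $B_m$ applies to the EMD, which completes part 1. $\square$
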